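# A Short Proof of the Negative Results for Equivalence Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Angluin (1990) proved that deterministic and nondeterministic finite state acceptors, context free grammars, and disjunctive and conjunctive normal form formulas all have approximate fingerprints, and hence cannot be exactly identified in polynomial time from equivalence queries alone. We give one short, self-contained proof for all five classes. It uses a single family of targets, complemented in the conjunctive case, and a single exchange of subtrees between two parse trees.

**Keywords.** Concept learning, equivalence queries, approximate fingerprints.

## 1. Introduction

Can an unknown deterministic finite state acceptor (dfa) be found efficiently by making guesses and receiving counterexamples? It can if membership queries are also allowed (Angluin, 1987). Angluin (1990) showed that otherwise it cannot. She proved the same for nondeterministic acceptors (nfas), context free grammars (cfgs), and formulas in disjunctive or conjunctive normal form (DNF or CNF).

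Her proof consists of a general adversary argument and four constructions, one each for formulas, dfas, nfas, and cfgs. The last is the longest: it cuts parse trees into many pieces and then selects pieces that can be replaced without interfering with one another. Hellerstein, Kletenik, Sellie, and Servedio (2012) sharpened the construction for formulas, keeping its outline.

We replace all four constructions by one, and obtain the approximate fingerprint property for all five classes exactly as originally defined. Like the original results, ours need no complexity theoretic assumption. Every lemma used is proved below.

## 2. Equivalence queries

A learner must identify an unknown set of strings $c$, the *target*. In an *equivalence query* it names a set $h$ in an agreed notation. The reply is *yes* if $h=c$. Otherwise the reply is *no*, with a *counterexample*: any string belonging to exactly one of $h$ and $c$. The learner must succeed however the counterexamples are chosen.

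## 3. The basic idea

Write a binary string of length $3n$ as three rows of length $n$. A target chooses about $\log n$ columns and requires each of them to be constant. Every target contains all the strings $xxx$, whereas a string with few constant columns belongs to very few targets.

A hypothesis that omits some $xxx$ can therefore be refuted without eliminating any target. Suppose instead that a small grammar generates every $xxx$. Each parse tree has a subtree covering between one and two thirds of the string, and such a subtree splits *every* column. For many $x$ this subtree has the same position and the same root symbol. Among these strings are two, $x$ and $y$, that differ almost everywhere. Exchanging their subtrees produces a string with few constant columns, and this counterexample eliminates very few targets.

Acceptors and DNF formulas translate into small grammars, so they need no further argument. CNF formulas follow by negation.

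The ingredients have the following sources. Targets that compare repeated bits, and the two cases just described, come from Angluin's (1990) proof for dfas. Lower bounds on grammar size by way of one balanced subtree are due to Ellul, Krawetz, Shallit, and Wang (2005) and to Filmus (2011), who treats languages of repeated words; see also Mengel and Vinall-Smeeth (2025). That a large set of binary strings contains a nearly complementary pair goes back to Kleitman (1966). Our contribution is to choose the targets so that these ideas settle all five classes at once.

## 4. Preliminaries

The definitions in this section are those of Angluin (1990). Throughout, $\Sigma=\{0,1\}$.

### 4.1. Representations of concepts

A *concept* is a subset of $\Sigma^*$. A *representation* $\mathbf R$ assigns a concept $\mu(r)$ to each string $r$ in some set of names.

Grammars are in Chomsky normal form. A formula is named together with its number $N$ of variables, and represents the set of its satisfying assignments in $\Sigma^N$. The *size* of an acceptor, grammar, DNF formula, or CNF formula is its number of states, nonterminals, terms, or clauses, respectively.

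We make the usual two assumptions on names. First, the object named by $r$ has size at most $|r|$. Second, acceptors and grammars have names of length polynomial in their size, and formulas with $N$ variables and size at most $N$ have names of length polynomial in $N$.

### 4.2. Exact identification

A deterministic algorithm *exactly identifies* $\mathbf R$ if, given equivalence queries for any representable target, it halts and outputs a name of that target. It runs in *polynomial time* if there is a polynomial $p$ such that, at every moment, it has taken at most $p(l,m)$ steps. Here $l$ is the length of the shortest name of the target, and $m$ is the length of the longest counterexample received so far, initially $0$.

### 4.3. Approximate fingerprints

Two concepts *agree on* a string if both contain it or both omit it. Given a finite class $T$ of concepts, call $w$ an *$\alpha$-fingerprint for $h$* if fewer than $\alpha|T|$ members of $T$ agree with $h$ on $w$.

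The representation $\mathbf R$ has the *approximate fingerprint property* if there are positive nondecreasing polynomials $p_1,p_2$ for which the following holds. For every positive nondecreasing polynomial $q$ there are classes $T_1,T_2,\ldots$ such that, for all sufficiently large $n$:

1. $T_n$ contains at least two concepts, and each of its members has a name of length at most $p_1(n)$.
2. Whenever $|r|\le q(n)$, the concept $\mu(r)$ has a $1/q(n)$-fingerprint with respect to $T_n$, of length at most $p_2(n)$.

### 4.4. The basic theorem

The following theorem and its adversary are Angluin's. We include a proof for completeness.

**THEOREM 1.** If $\mathbf R$ has the approximate fingerprint property, then no polynomial time algorithm exactly identifies $\mathbf R$ from equivalence queries alone.

*Proof.* Suppose $A$ is such an algorithm. By having it submit its output as a last query, we may assume that it halts only after a reply of *yes*. Let $p(l,m)$, with positive coefficients, bound its time. Put $q(n)=p(p_1(n),p_2(n))+1$, take the corresponding classes $T_n$, and fix a sufficiently large $n$.

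Run $A$ for $\lfloor q(n)\rfloor$ steps. Every query has length at most $q(n)$, so we can answer it with *no* and the fingerprint from condition 2. There are at most $q(n)$ answers, and each is incorrect for fewer than $|T_n|/q(n)$ members of $T_n$. Hence all the answers are correct for some $c\in T_n$. We have produced a legitimate run with target $c$, with $l\le p_1(n)$ and $m\le p_2(n)$, that lasts more than $p(p_1(n),p_2(n))$ steps. This is a contradiction. Q.E.D.

## 5. All five classes have approximate fingerprints

### 5.1. The target class

Let $n\ge2$ and $k=\lfloor\log_2 n\rfloor$. For $1\le i\le n$, *column $i$* is the set of positions $\{i,n+i,2n+i\}$. It is *constant* in $w\in\Sigma^{3n}$ if $w$ has the same bit in all three positions. Define

$$L_I=\{w\in\Sigma^{3n}:\text{column } i\text{ is constant in }w\text{ for every }i\in I\},$$

$$T_n=\{L_I: I\subseteq\{1,\ldots,n\},\ |I|=k\}.$$

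A string whose constant columns are exactly those in $I$ lies in $L_I$ and in no other target. Thus $|T_n|=\binom nk\ge2$. A string with exactly $t$ constant columns lies in a fraction

$$\binom tk\Big/\binom nk\le (t/n)^k \tag{1}$$

of the targets.

Each $L_I$ has a DNF formula on $3n$ variables with $2^k\le n$ terms, one for each choice of values for the columns in $I$.

It also has a dfa with at most $(3n+1)2^k+1=O(n^2)$ states. A state records the number of symbols read, and the first bit of each column in $I$ that has been begun but not finished. A mismatch, or a symbol beyond position $3n$, leads to a dead state. The state reached after $3n$ symbols without a mismatch accepts.

### 5.2. Hypotheses as grammars

**LEMMA 2.** (a) The nonempty strings accepted by an nfa with $s$ states are the language of a cfg with $s+2$ nonterminals.

(b) If $r$ names a dfa, nfa, cfg, or DNF formula, then some cfg with at most $3n|r|+3$ nonterminals agrees with $\mu(r)$ on every string of length $3n$.

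*Proof.* (a) Take as nonterminals the states and two new symbols $Z_0,Z_1$, with the initial state as start symbol. Include $Z_0\to0$ and $Z_1\to1$. For each transition from $P$ to $Q$ on a bit $b$, include $P\to Z_bQ$, and also $P\to b$ if $Q$ is accepting.

(b) By (a), only DNF formulas remain. If the number of variables is not $3n$, use a grammar with no productions. Otherwise build an nfa with one path of length $3n$ for each term, leading from a common initial state to an accepting state. Step $j$ of the path permits those values of variable $j$ that the term permits. This nfa has at most $3n|r|+1$ states, and (a) applies. Q.E.D.

### 5.3. Two strings that seldom agree

The next lemma is a standard fact about the Boolean cube. Induction on the coordinates, with the same constant, appears in Talagrand (1995, Proposition 2.1.1).

**LEMMA 3.** If $X\subseteq\Sigma^n$ and $|X|\ge 2^n/K$, where $K\ge1$, then some $x,y\in X$ agree in at most $\sqrt{2n\ln K}$ positions.

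*Proof.* Let $\lambda\ge1$ and $\gamma=2+\lambda+1/\lambda$. We claim that if $U,V\subseteq\Sigma^m$, $t$ is any integer, and every string in $U$ agrees with every string in $V$ in at least $t$ positions, then

$$|U||V|\le\gamma^m\lambda^{-t}. \tag{2}$$

For $m=0$, either one of the sets is empty or $t\le0$, so (2) holds. For $m\ge1$, let $U_j=\{u:uj\in U\}$ for $j\in\Sigma$, define $V_j$ likewise, and put $M=\gamma^{m-1}\lambda^{-t}$. The claim for $m-1$, applied with $t$ and with $t-1$, gives

$$|U_0||V_1|\le M,\qquad |U_1||V_0|\le M,\qquad |U_0||V_0|=aM,\qquad |U_1||V_1|=bM,$$

where $a,b\le\lambda$. Multiplying the first two relations shows that $ab\le1$. Expanding $(\lambda-a)(\lambda-b)\ge0$ then gives $a+b\le\lambda+1/\lambda$. Adding the four products yields $|U||V|\le\gamma M$, which is (2).

Now take $U=V=X$, let $t$ be the least number of agreements over all $x,y\in X$, and put $\lambda=e^{2t/n}$. Since $\cosh z\le e^{z^2/2}$, we have $\gamma=4\cosh^2(t/n)\le4e^{t^2/n^2}$. Hence

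$$4^n/K^2\le|X|^2\le4^ne^{-t^2/n},$$

and so $t^2\le2n\ln K$. Q.E.D.

### 5.4. One exchange of subtrees

**LEMMA 4.** Suppose a cfg with at most $s$ nonterminals generates $xxx$ for every $x\in\Sigma^n$. Then it generates a string of length $3n$ with at most $\sqrt{2n\ln(9n^2s)}$ constant columns.

*Proof.* For each $x$, fix a parse tree of $xxx$. Descend from the root, always to a child with a longest yield, and stop at the first node whose yield has length at most $2n$. Its parent has two children and a yield longer than $2n$. So the node is labelled by a nonterminal $A$, and its yield occupies an interval $J$ of positions with

$$n<|J|\le2n.$$

There are at most $9n^2s$ pairs $(A,J)$. Hence one pair is shared by at least $2^n/(9n^2s)$ strings. By Lemma 3, these include strings $x$ and $y$ that agree in at most $\sqrt{2n\ln(9n^2s)}$ positions.

In the tree for $xxx$, replace the subtree at the chosen node by the corresponding subtree for $yyy$. Both have root label $A$, so the result is a parse tree. Its yield $w$ equals $yyy$ on $J$ and $xxx$ outside $J$.

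Every column meets $J$, because $|J|>n$. No column lies inside $J$, because that would require $|J|\ge2n+1$. Thus the set of bits in column $i$ of $w$ is $\{x_i,y_i\}$, and the column is constant exactly when $x_i=y_i$. Q.E.D.

### 5.5. The main result

**THEOREM 5.** Dfas, nfas, cfgs, DNF formulas, and CNF formulas each have the approximate fingerprint property.

With Theorem 1, this gives the following.

**COROLLARY 6.** None of these five classes can be exactly identified in polynomial time from equivalence queries alone.

*Proof of Theorem 5.* For the first four classes, use the targets $T_n$ of Section 5.1 and $p_2(n)=3n$. That section and Lemma 2(a) give condition 1, with a fixed polynomial $p_1$.

Let $q$ be given, let $|r|\le q(n)$, and put $h=\mu(r)$. By Lemma 2(b), $h$ agrees on $\Sigma^{3n}$ with a grammar having at most $s=3nq(n)+3$ nonterminals. This is all we use about $h$.

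If $h$ omits some $xxx$ with $x\in\Sigma^n$, then no target agrees with $h$ on that string, so it is a $1/q(n)$-fingerprint.

Otherwise Lemma 4 gives a string $w\in h$ of length $3n$ whose number $t$ of constant columns satisfies

$$t\le\sqrt{2n\ln(9n^2s)}\le n^{2/3}$$

for large $n$. By (1), the fraction of targets that agree with $h$ on $w$ is at most $n^{-k/3}$. This is less than $1/q(n)$ for large $n$, because $k$ tends to infinity. Both thresholds on $n$ depend only on $q$, so condition 2 holds.

For CNF formulas, use the targets $\Sigma^{3n}\setminus L_I$, each of which has a formula with at most $n$ clauses. Let $r$ name a CNF formula with $|r|\le q(n)$, and put $h=\Sigma^{3n}\setminus\mu(r)$. If the formula has $3n$ variables, then $h$ has a DNF formula with at most $q(n)$ terms. If not, then $h=\Sigma^{3n}$. In either case the constructions of Lemma 2 give a grammar with at most $s$ nonterminals that agrees with $h$ on $\Sigma^{3n}$. The fingerprint found above for $h$ is then a fingerprint for $\mu(r)$ with respect to the complemented targets. Q.E.D.

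## 6. Comments

The proof of Theorem 1 uses time only to limit the number and length of the queries. It also allows queries and targets to be written in different notations. The refinements discussed by Angluin (1990) can therefore be read off from the same targets.

*Restricted acceptors.* Each $L_I$ is finite and fixed-length. It is also zero-reversible: without the dead state, its dfa has one accepting state, and each state has at most one predecessor under each symbol. So dfas for such languages cannot be identified in polynomial time even when the queries may be arbitrary cfgs. Angluin states this for nfa queries. As she observes, the results for acceptors pass to bottom-up tree automata by viewing strings as unary trees.

*Short terms and clauses.* For a fixed $q$, any constant $k>3\deg q$ serves in the proof of Theorem 5. The target terms or clauses then have $3k$ literals. Hence any one polynomial time algorithm making CNF queries identifies all $j$-CNF formulas for only finitely many $j$, and likewise for DNF.

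*Monotone targets.* Following Kearns, Li, Pitt, and Valiant (1987), introduce a new variable for each of the $3n$ negative literals. The DNF targets become monotone formulas on $6n$ variables, whose value at $w\bar w$ is their old value at $w$, where $\bar w$ is the bitwise complement. Given a DNF hypothesis on $6n$ variables, reverse the substitution, find a fingerprint $w$, and return $w\bar w$. For any other number of variables, return $0^{3n}1^{3n}$. Thus monotone DNF formulas cannot be identified in polynomial time even with general DNF queries.

*Decision trees.* Each $L_I$ depends on $3k$ variables, so it has a decision tree with at most $n^3$ leaves. This recovers the results of Hancock (1989) and of Lavín and Raghavan (1996) that decision trees cannot be identified in polynomial time from equivalence queries. The queries may even be DNF formulas.

Our fingerprints eliminate at most a fraction $n^{-\Omega(\log n)}$ of the targets, which is all that the theorems require. We do not recover the better rates of the specialized constructions. Angluin's proofs for acceptors and grammars give exponentially small fractions, and Hellerstein et al. (2012) obtain query complexity $2^{\Omega(\sqrt{n\log n})}$ for DNF formulas.
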